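\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[left=1.2in,right=1.2in,top=1in,bottom=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\le{\leqslant}
\def\ge{\geqslant}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\Fp{\mathbb{F}_p}
\def\calA{\mathcal{A}}
\def\calF{\mathcal{F}}
\def\calL{\mathcal{L}}
\def\calW{\mathcal{W}}
\def\Sym{\mathcal{S}}
\def\K{\mathsf{K}}
\def\X{\mathsf{X}}
\def\Y{\mathsf{Y}}
\def\bt{\boldsymbol{t}}
\def\one{\boldsymbol{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\hgt}{ht}

\begin{document}
\title[Multi-layered cakes with the fewest swaps]{Envy-free division of multi-layered cakes among a prime-power number of groups with the fewest swaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

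\begin{abstract}
A multi-layered cake consists of $m$ resources that run in parallel over time. It must be divided so that nobody uses two of them at once. Igarashi and Meunier proved that if $q\ge m$ is a prime power and the preferences are closed, then there is an envy-free division among $q$ groups that is contiguous within each layer. Their division may use $m(q-1)$ cuts. We show that, under the same assumptions, $q-1$ swaps suffice, where a swap is an exchange between two groups. This number is optimal, and it gives at most $2q-2$ cuts. If contiguity within layers is not required, each group can instead be given at most four intervals, whatever the number of layers.

The $q-1$ swaps form a tree, and this allows us to round such divisions. We deduce that, for any number of agents who share an arbitrary valuation over indivisible items, there is a complete allocation that splits every category of items evenly and is envy-free up to one item from each bundle. This extends a recent theorem of Cookson, de Raaij, Dupr\'e la Tour, and Shah from one category to any number. For arbitrary distinct valuations and a prime-power number of agents, we obtain the same conclusion with three items in place of one. We also extend Alon's necklace splitting theorem to multi-layered cakes.
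\end{abstract}

\maketitle

\section{Introduction}
Consider a hospital in which $m$ posts must be staffed throughout the day. The staff is to be split into $q\ge m$ teams, and a team can hold only one post at a time. People disagree about which posts and which hours are pleasant, so the roster should leave nobody wishing to be in another team. It should also be simple, because every handover takes time and invites mistakes.

This is the multi-layered cake-cutting problem of Hosseini, Igarashi, and Searns~\cite{HIS}. Its main existence theorem is due to Igarashi and Meunier~\cite{IM}: if $q$ is a prime power and the preferences are closed, then there is an envy-free roster in which each team holds each post during at most one interval. Their proof uses $q-1$ \emph{long knives}, at each of which all posts change hands.

For one layer, contiguity makes a division as simple as it can be, with $q-1$ cuts and one interval per piece. For several layers it does not. Long knives may create $m(q-1)$ cuts and send every team to all $m$ posts. Yet balancing $q$ pieces takes only $q-1$ parameters, and one may ask whether each parameter can be paid for by a single exchange between two teams. We call such an exchange a \emph{swap}. The question also decides whether the theory applies to indivisible items, such as shifts. Every cut may split an item, and a piece with $m$ split items guarantees little after rounding.

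We first show that $q-1$ swaps suffice, with the same assumptions and the same conclusion as in the theorem of Igarashi and Meunier (Theorem~\ref{thm:swaps}). No smaller number works, even for identical additive valuations. The proof uses the factorizations of a $q$-cycle into $q-1$ transpositions as a configuration space. In place of Volovikov's theorem, it uses an explicit count modulo $p$, where $q$ is a power of $p$.

The swaps in these divisions form a tree on the pieces. We use this to round the pieces one after another without any accumulation of error. The outcome is a theorem on indivisible items that are sorted into categories (Theorem~\ref{thm:identical}). For \emph{any} number of agents with a common valuation, which need not be additive or monotone, there is a complete allocation that splits every category as evenly as possible and is envy-free up to one item from each bundle. For a monotone valuation, this is envy-freeness up to one good (EF1).

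Theorem~\ref{thm:swaps} bounds the total number of intervals, but one piece may still have many. We show next that, for a prime power $q$ and closed preferences, every piece can be limited to four intervals, provided that two of them may lie in the same layer (Theorem~\ref{thm:four}). Three intervals are sometimes necessary. As a consequence, a prime-power number of agents with arbitrary distinct valuations can split every category evenly and be envy-free up to three items from each bundle (Theorem~\ref{thm:distinct}). Finally, for every $q\ge m$, we show that $d$ continuous additive valuations can be split exactly with $d(q-1)$ swaps (Theorem~\ref{thm:exact}). With one layer, this is Alon's necklace splitting theorem~\cite{Alon}.

We do not settle the existence of contiguous envy-free divisions for valuations when $q$ is not a prime power.

\smallskip
\noindent
{\bf Related work}
Contiguous envy-free divisions of one layer go back to Stromquist~\cite{Stromquist} and Woodall~\cite{Woodall}. Avvakumov and Karasev~\cite{AK} treated agents who may prefer an empty piece, and showed that a prime-power assumption is then needed for general choice functions. Proportional divisions of several layers are studied in~\cite{HIS,IM,Sanpui}. For one layer and a prime power $q$, envy-free pieces of equal length can be obtained with $2q-2$ cuts; see Joji\'c, Panina, and \v{Z}ivaljevi\'c~\cite{JPZ} and Kawase, Roy, and Sanpui~\cite{KRS}. Our proof of Theorem~\ref{thm:swaps} gives this too; see Section~\ref{sec:concluding}.

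Biswas and Barman~\cite{BB} proved that EF1 allocations exist under category constraints when valuations are additive. Recent work extends the additive theory to other matroids~\cite{BLRT,CS}. For arbitrary valuations, the closest result we know is that of Cookson, de Raaij, Dupr\'e la Tour, and Shah~\cite{CRDS}, which concerns a single category. They obtain envy-freeness up to one item from each bundle for identical valuations, and also for distinct valuations when the number of agents is a prime power. Theorem~\ref{thm:identical} extends the first of these results to any number of categories. Theorem~\ref{thm:distinct} is weaker than the second when there is only one category. (We compare with their paper, and not with the online addendum that it announces.)

Several of our tools are borrowed. Preferences are handled by Gale's averaging trick~\cite{Gale}, as in~\cite{Asada,IM}. The quotient of the complex of Section~\ref{sec:swaps} by the symmetric group is Brady's classifying space for the braid group~\cite{Brady}. Lemma~\ref{lem:BU} is therefore a form of a known theorem on planar configuration spaces~\cite{AAK,BZ,KHA}. We prove it directly, using Arnold's relation~\cite{Arnold}. The induction over prime factors in Section~\ref{sec:items} follows Akopyan, Avvakumov, and Karasev~\cite{AAK}, as does~\cite{CRDS}. The rounding step uses the familiar fact that locally consistent constraints on a tree can be satisfied greedily~\cite{Freuder}. Lemma~\ref{lem:conn} is a topological form of a Koszul property of the symmetric group~\cite{Bianchi,Visy}, and its proof adapts Priddy's argument~\cite{Priddy}. The bound of four intervals is imposed by the constraint method of Blagojevi\'c, Frick, and Ziegler~\cite{BFZ}.

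\section{Model}\label{sec:model}
We follow the setting of~\cite{IM}. There are $m$ layers, each a copy of $[0,1]$, and $n$ agents who are to form $q$ groups. We assume $m\le q\le n$ and $q\ge2$. A \emph{piece} consists of finitely many intervals in each layer. It is \emph{non-overlapping} if its intervals in distinct layers have disjoint interiors as subsets of $[0,1]$. A \emph{multi-division} $\calA=(\calA_1,\ldots,\calA_q)$ is a partition of the whole cake into $q$ pieces, up to endpoints. It is \emph{feasible} if every piece is non-overlapping, and \emph{contiguous} if every piece has at most one interval in each layer. A \emph{cut} is an interior point of a layer at which the owner changes. The distance between two pieces is the total length of their symmetric difference.

Agent $i$ has a \emph{choice function} $c_i$. It selects a nonempty set of pieces from each multi-division, regardless of the order in which the pieces are listed. Her preferences are \emph{closed} if, for every $j$, the condition $\calA_j\in c_i(\calA)$ is preserved under limits. An agent who maximizes a continuous valuation of pieces has closed preferences.

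A multi-division $\calA$ is \emph{group-birthday envy-free} if for every $j^*\in[q]$ there is an assignment $\pi\colon[n]\to[q]$ such that
\begin{itemize}
\item $\pi(n)=j^*$,
\item $\calA_{\pi(i)}\in c_i(\calA)$ for each $i\in[n-1]$, and
\item $|\pi^{-1}(j)|\in\{\lfloor n/q\rfloor,\lceil n/q\rceil\}$ for each $j\in[q]$.
\end{itemize}
Letting agent $n$ choose $j^*$ gives an assignment in which nobody is envious.

We describe feasible multi-divisions by schedules. Add $q-m$ dummy layers, which stand for being idle, and index the $q$ layers by $\Z_q$. An \emph{arrangement} is a bijection $g\colon\Z_q\to[q]$, which says that layer $a$ is held by piece $g(a)$. A \emph{schedule} is a step function $x$ from $[0,1]$ to the set of arrangements, with finitely many steps. The distance between two schedules is the measure of the set on which they differ, and schedules at distance zero are identified. Deleting the dummy layers turns $x$ into a feasible multi-division $\calA(x)$, which depends continuously on $x$.

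The symmetric group $\Sym_q$ acts freely and isometrically on schedules by $(\rho x)(s)=\rho\circ x(s)$, and we have $\calA_{\rho(j)}(\rho x)=\calA_j(x)$. It acts on $\R^q$ by permuting coordinates. The word \emph{equivariant} refers to these actions unless another group is named.

A \emph{swap} replaces an arrangement $g$ by $gt$, where $t$ is a transposition of $\Z_q$ and products are compositions. Given $g$ and a word $\bt=(t_1,\ldots,t_r)$ of transpositions, put $g_i=gt_1\cdots t_i$. For a point $\lambda=(\lambda_0,\ldots,\lambda_r)$ of the standard simplex $\Delta^r$, let $\sigma_{g,\bt}(\lambda)$ be the schedule that runs through $g_0,\ldots,g_r$ and spends time $\lambda_i$ in $g_i$. We say that this schedule and its multi-division are \emph{obtained with $r$ swaps}. A swap creates at most two cuts.

\section{Envy-free division using $q-1$ swaps}\label{sec:swaps}
Our first main result is the following.

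\begin{theorem}\label{thm:swaps}
Consider an $m$-layered cake and $n$ agents with closed preferences. Let $q$ be a prime power with $m\le q\le n$. Then there is a feasible and contiguous multi-division into $q$ pieces that is group-birthday envy-free and is obtained with $q-1$ swaps. In particular, it has at most $2q-2$ cuts.
\end{theorem}

The number of swaps is optimal. Suppose that every agent values a piece by its length in one fixed layer. Then each piece needs a share of that layer, so the layer changes hands at $q-1$ distinct times. If $m=q$, a second layer is cut at each of these times, so $2q-2$ cuts are needed as well.

Long knives allow one to use a highly connected configuration space, but they must move all pieces at once. With swaps, we work instead with a small complex that is contiguous by construction, and we exhibit the homology class that the argument needs. Throughout this section, $q$ is a power of a prime $p$.

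\subsection{Encoding divisions via factorizations of a cycle}
Let $\kappa$ be the cycle $a\mapsto a+1$ on $\Z_q$. Let $\calF$ be the set of words $(t_1,\ldots,t_{q-1})$ of transpositions with $t_1\cdots t_{q-1}=\kappa$. Our configuration space is
\[
\K=\bigcup_{g}\ \bigcup_{\bt\in\calF}\sigma_{g,\bt}(\Delta^{q-1})\,.
\]

\begin{lemma}\label{lem:tree}
Let $g$ be an arrangement and let $\bt\in\calF$. The pairs of layers exchanged by the $q-1$ swaps form a spanning tree on $\Z_q$, and the pairs of pieces exchanged form a spanning tree on $[q]$. The arrangements $g_0,\ldots,g_{q-1}$ are distinct. Moreover, $\calA(x)$ is contiguous for every $x\in\K$.
\end{lemma}
\begin{proof}
Transpositions whose product is a $q$-cycle form a connected graph. Hence there are at least $q-1$ of them, and they form a tree if there are exactly $q-1$. This applies to the $t_i$. It also applies to the transpositions of pieces $t'_i=g_{i-1}t_ig_{i-1}^{-1}$, since $t'_{q-1}\cdots t'_1=g\kappa g^{-1}$. If two of the $g_i$ were equal, then $\kappa$ would have a shorter factorization. Finally, a piece walks on the tree of layers and uses each edge at most once, so it never returns to a layer.
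\end{proof}

Each $\sigma_{g,\bt}$ with $\bt\in\calF$ is thus an embedding. It follows that $\K$ is a finite cell complex whose cells are ordered simplices, indexed by the subsequences of the sequences $(g_0,\ldots,g_{q-1})$. A schedule lies in the open cell given by its successive values. We write $\sigma_{g,\bt}$ also for the corresponding cell, $d_i$ for the deletion of vertex $i$, and $\partial=\sum_i(-1)^id_i$. The group $\Sym_q$ permutes the cells freely and preserves the order of their vertices.

Exactly one word of $\calF$ involves layer $0$ in every swap, namely
\[
\bt^*=\big((0\ \,q{-}1),\ldots,(0\ 2),(0\ 1)\big)\,.
\]
Indeed, for distinct $a_i$, the product $(0\ a_1)\cdots(0\ a_{q-1})$ is the cycle $0\mapsto a_{q-1}\mapsto\cdots\mapsto a_1\mapsto0$.

\subsection{A count modulo $p$}
Let $\zeta$ be a primitive $q$-th root of unity. Let $V$ be the space of vectors in $\mathbb{C}^{\Z_q}$ with coordinate sum zero, and denote the unit vectors by $e_a$. For a transposition $t=(a\ b)$ and a word $\bt\in\calF$, set
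\[
\omega_t=\frac{e_a-e_b}{\zeta^a-\zeta^b}\in V\,,\qquad
\omega(\bt)=\omega_{t_1}\wedge\cdots\wedge\omega_{t_{q-1}}\in\textstyle\bigwedge^{q-1}V\,.
\]
The space $\bigwedge^{q-1}V$ is a line. The vectors $e_a-e_b$ along any spanning tree form a basis of the lattice of integer points of $V$. Hence $\omega(\bt)=\gamma(\bt)\,\omega(\bt^*)$, where
\begin{equation}\label{eq:gamma}
\gamma(\bt)=\pm\prod_{(a\ b)\in\bt^*}(\zeta^a-\zeta^b)\Big/\prod_{(a\ b)\in\bt}(\zeta^a-\zeta^b)\,.
\end{equation}

\begin{lemma}\label{lem:integral}
We have $\gamma(\bt)\in\Z[\zeta]$ for every $\bt\in\calF$.
\end{lemma}
\begin{proof}
Call $\gcd(a-b,q)$ the \emph{type} of $(a\ b)$. Fix a divisor $d$ of $q$, and let $k$ be the number of letters of $\bt$ whose type is a multiple of $d$. Using the identity $st=t(tst)$, move these letters to the front without changing them. This gives $\kappa=uw$, where $u$ preserves residues modulo $d$ and $w$ is a product of $q-1-k$ transpositions. So $w$ has at least $k+1$ cycles. On the other hand, $w=u^{-1}\kappa$ adds $1$ to residues modulo $d$, so all its cycle lengths are multiples of $d$. Therefore $k\le q/d-1$. For $\bt^*$, equality holds.

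Now sort the letters of $\bt$ and of $\bt^*$ by decreasing type. All types are powers of $p$, so the bound shows that the $i$-th type of $\bt$ divides the $i$-th type of $\bt^*$. If $(a\ b)$ has type $d$, then $\zeta^{a-b}$ and $\zeta^d$ are powers of each other, so $\zeta^a-\zeta^b$ equals $1-\zeta^d$ up to a unit of $\Z[\zeta]$. Also, $1-\zeta^d$ divides $1-\zeta^{d'}$ whenever $d$ divides $d'$. The denominator in~\eqref{eq:gamma} thus divides the numerator, factor by factor.
\end{proof}

The $q$-th cyclotomic polynomial takes the value $p$ at $1$. Hence $\zeta\mapsto1$ defines a ring homomorphism $\Z[\zeta]\to\Fp$. Let $\bar\gamma(\bt)$ be the image of $\gamma(\bt)$, so that $\bar\gamma(\bt^*)=1$. The next lemma says that these weights form a cycle with coefficients twisted by the sign.

\begin{lemma}\label{lem:cycle}
Let $\beta$ be an integer $(q-2)$-cochain on $\K$ such that $\beta(\rho\tau)=\sgn(\rho)\beta(\tau)$ for all cells $\tau$ and all $\rho\in\Sym_q$. Then, for every arrangement $g$,
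\[
\sum_{\bt\in\calF}\bar\gamma(\bt)\,\beta(\partial\sigma_{g,\bt})=0\quad\text{in }\Fp\,.
\]
\end{lemma}
\begin{proof}
We first treat the faces $d_i$ with $0<i<q-1$. If $w$ is a product of two distinct transpositions, then
\begin{equation}\label{eq:arnold}
\sum_{st=w}\omega_s\wedge\omega_t=0\,,
\end{equation}
where the sum is over ordered pairs of transpositions. For two disjoint transpositions, this is anticommutativity. For a $3$-cycle, the factorizations are $(a\ b)(b\ c)$, $(b\ c)(c\ a)$, and $(c\ a)(a\ b)$. The three wedge products of numerators are equal, and the three differences $\alpha_1,\alpha_2,\alpha_3$ in the denominators add up to zero. So~\eqref{eq:arnold} follows from $\frac1{\alpha_1\alpha_2}+\frac1{\alpha_2\alpha_3}+\frac1{\alpha_3\alpha_1}=0$.

The words that give the same face $d_i\sigma_{g,\bt}$ are obtained by factoring $t_it_{i+1}$ in all possible ways. By~\eqref{eq:arnold}, their weights add up to zero.

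It remains to treat $d_0$ and $d_{q-1}$. For $\bt\in\calF$ with $t_1=(a\ b)$, set
\[
t'=\kappa^{-1}t_1\kappa=(a{-}1\ \ b{-}1)\,,\qquad R\bt=(t_2,\ldots,t_{q-1},t')\,.
\]
Then $R$ is a bijection of $\calF$. The permutation $t_2\cdots t_{q-1}=t_1\kappa$ sends $a-1$ to $b$ and $b-1$ to $a$. So, in the forest formed by $t_2,\ldots,t_{q-1}$, the layer $a-1$ is connected to $b$, and $b-1$ is connected to $a$. Modulo the span of $\omega_{t_2},\ldots,\omega_{t_{q-1}}$, we get
\[
\omega_{t'}\equiv\frac{e_b-e_a}{\zeta^{-1}(\zeta^a-\zeta^b)}=-\zeta\,\omega_{t_1}\,.
\]
Hence $\omega(R\bt)=(-1)^{q-1}\zeta\,\omega(\bt)$, and so $\bar\gamma(R\bt)=(-1)^{q-1}\bar\gamma(\bt)$. The cell $d_0\sigma_{g,\bt}$ is the image of $d_{q-1}\sigma_{g,R\bt}$ under the odd permutation $gt_1g^{-1}$. Therefore
\[
\bar\gamma(\bt)\,\beta(d_0\sigma_{g,\bt})+(-1)^{q-1}\bar\gamma(R\bt)\,\beta(d_{q-1}\sigma_{g,R\bt})=0\,.
\]
Summing over $\bt$ finishes the proof.
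\end{proof}

We now derive a Borsuk--Ulam-type statement. Its extra parameter, on which $\Sym_q$ acts trivially, will be needed in Section~\ref{sec:items}.

\begin{lemma}\label{lem:BU}
Let $\Phi\colon\K\times[0,1]\to\R^q$ be continuous and equivariant. Suppose that all coordinates of $\Phi$ are negative on $\K\times\{0\}$ and positive on $\K\times\{1\}$. Then $\Phi$ has a zero.
\end{lemma}
\begin{proof}
Write $I=[0,1]$. Let $h_j(x)$ be the time that piece $j$ spends in layer $0$, and set $\Phi^0(x,u)=h(x)+(4u-2)\one$. This map satisfies the assumptions of the lemma. At a zero of $\Phi^0$, every piece visits layer $0$. So the zeros lie in the interiors of the cells $\sigma_{g,\bt^*}\times I$. On each of these cells, $\Phi^0$ is affine and injective and has exactly one zero.

Suppose that $\Phi$ has no zero. We build an equivariant homotopy $H\colon\K\times I\times I\to\R^q$ from $\Phi^0$ to $\Phi$. On $\K\times\{0,1\}\times I$, take the straight-line homotopy, which has no zero by the sign conditions. Extend it over the cells $\tau\times I\times I$ by increasing dimension, one orbit at a time. When $\dim\tau\le q-3$, the extension can avoid zero, because $\R^q\setminus\{0\}$ is $(q-2)$-connected. Thus $H$ has no zero on the $(q-1)$-skeleton.

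For an oriented $q$-cell $E$, let $\deg(E)$ be the degree of $H\colon\partial E\to\R^q\setminus\{0\}$. This cochain vanishes on boundaries and satisfies $\deg(\rho E)=\sgn(\rho)\deg(E)$. Set $\beta(\tau)=\deg(\tau\times I\times I)$ for each $(q-2)$-cell $\tau$ of $\K$.

Consider the boundary of $\sigma\times I\times I$, where $\sigma=\sigma_{g,\bt}$. Apart from the facets in $\partial\sigma\times I\times I$, only the facet carrying $\Phi^0$ can contain a zero. Hence $\beta(\partial\sigma_{g,\bt})$ is $\pm1$ if $\bt=\bt^*$, and $0$ otherwise. Since $\bar\gamma(\bt^*)=1$, this contradicts Lemma~\ref{lem:cycle}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:swaps}}
Call a compact invariant set $\Y$ of schedules \emph{equalizing} if every continuous equivariant map $\Y\to\R^q$ takes a value whose coordinates are all equal. The following lemma is Gale's trick. It is used again in Section~\ref{sec:four}.

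\begin{lemma}\label{lem:gale}
If $\Y$ is equalizing and the preferences are closed, then $\calA(x)$ is group-birthday envy-free for some $x\in\Y$.
\end{lemma}
\begin{proof}
For $i\in[n-1]$, let $C_{ij}=\{x\in\Y\mid\calA_j(x)\in c_i(\calA(x))\}$. The sets $C_{i1},\ldots,C_{iq}$ are closed, cover $\Y$, and satisfy $\rho C_{ij}=C_{i\rho(j)}$. For $\varepsilon>0$, let $w_{ij}(x)$ be proportional to $\max\{0,\varepsilon-\dist(x,C_{ij})\}$ and normalized by $\sum_jw_{ij}(x)=1$. The map with coordinates $\sum_iw_{ij}$ is continuous and equivariant, so at some schedule all these sums equal $(n-1)/q$. Let $\varepsilon\to0$ and pass to a subsequence. We obtain a schedule $x\in\Y$ and weights $w_{ij}\ge0$ with the same row and column sums, such that $w_{ij}>0$ implies $x\in C_{ij}$.

Add the row $w_{nj}=1/q$. The resulting matrix lies in the polytope of nonnegative $n\times q$ matrices with row sums $1$ and column sums between $\lfloor n/q\rfloor$ and $\lceil n/q\rceil$. By total unimodularity, it is a convex combination of integer points of this polytope, with positive coefficients. These points are assignments that use only pairs with $w_{ij}>0$. For every $j^*$, one of them sends $n$ to $j^*$, since $w_{nj^*}>0$.
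\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:swaps}]
Given a continuous equivariant map $f\colon\K\to\R^q$, apply Lemma~\ref{lem:BU} to $f(x)+C(2u-1)\one$, where $C$ is a large constant. This shows that $\K$ is equalizing. The theorem follows from Lemmas~\ref{lem:tree} and~\ref{lem:gale}.
\end{proof}

\section{Indivisible items under category constraints}\label{sec:items}
We now consider a finite set $M$ of items, partitioned into categories, and $n$ agents with arbitrary valuations $v_i\colon2^M\to\R$. An \emph{allocation} is a partition $(A_1,\ldots,A_n)$ of $M$. It is \emph{even} if each bundle contains $\lfloor|C|/n\rfloor$ or $\lceil|C|/n\rceil$ items of each category $C$. An even allocation meets any quotas on the categories that are common to all agents and that some allocation meets.

An allocation is \emph{EF$[k,k]$} if, for all agents $i$ and $j$, one can delete at most $k$ items from $A_i$ and at most $k$ items from $A_j$ so that $i$ values what is left of $A_i$ at least as much as what is left of $A_j$. For nondecreasing valuations, this is envy-freeness up to $k$ goods.

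\begin{theorem}\label{thm:identical}
For any number $n$ of agents with a common valuation $v\colon2^M\to\R$, and any partition of $M$ into categories, there is an even allocation that is EF$[1,1]$.
\end{theorem}

Both deletions can be necessary, as one sees with two agents and a category made of one good and one chore.

Split each category into \emph{blocks} of $n$ items, and fill up the last block with dummy items that the valuations ignore. A \emph{transversal} contains exactly one item of each block. Two transversals are \emph{adjacent} if they differ in one block. A partition into $n$ transversals gives an even allocation. It is the discrete analogue of a feasible multi-division, with blocks as time slots. We prove the following more general statement.

\begin{proposition}\label{prop:intervals}
Suppose that each transversal $A$ is given a nonempty compact interval $J(A)\subseteq\R$, and that adjacent transversals have intersecting intervals. Then the items can be partitioned into $n$ transversals whose intervals have a common point.
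\end{proposition}

For example, suppose that a function $f$ differs by at most $1$ on adjacent transversals. Taking $J(A)=[f(A),f(A)+1]$ gives a partition into transversals whose values all lie within $1$ of each other.

\subsection{Preliminaries}
The proof has two ingredients. The first turns a set of vertices that separates the graph of a polytope into a set that separates the polytope itself.

\begin{lemma}\label{lem:separation}
Label the vertices of a polytope $P$ by $-1$, $0$, and $+1$, so that no edge joins a vertex labeled $-1$ to a vertex labeled $+1$. Let $Z$ be the convex hull of the vertices labeled $0$. Then the nonzero labels extend uniquely to a locally constant function $P\setminus Z\to\{-1,+1\}$.
\end{lemma}
\begin{proof}
Let $y\in P\setminus Z$. Consider the affine functions $h$ that are positive at $y$ and negative on $Z$. They form a nonempty convex set. For each such $h$, the vertices with $h>0$ form a nonempty connected subgraph, since each of them has an increasing path to the face on which $h$ is maximal. None of them is labeled $0$, so they share a label. A small change of $h$ does not change this label, so by convexity it depends only on $y$. We assign it to $y$.

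The same $h$ serves all points near $y$, so the function is locally constant. It agrees with the given labels at the vertices. It is unique because the segment from $y$ to any vertex with $h>0$ avoids $Z$.
\end{proof}

The second ingredient is where the tree is used. Split $[0,1]$ into $T$ equal time slots and let $P=(\Delta^{q-1})^T$. The vertices of $P$ are the \emph{strings} $w\in(\Z_q)^T$, which choose one layer in each slot. Two strings are joined by an edge if they differ in one position. For a schedule $x$, let $y_j(x)\in P$ record the fraction of each slot that piece $j$ spends in each layer. Then $y_j$ is continuous and $y_{\rho(j)}(\rho x)=y_j(x)$.

\begin{lemma}\label{lem:round}
Let $x\in\K$, and let $\calW$ be a set of strings such that $y_j(x)\in\conv\calW$ for every $j\in[q]$. Then there are $w^1,\ldots,w^q\in\calW$ that have pairwise distinct entries in every position.
\end{lemma}
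\begin{proof}
Write $x=\sigma_{g,\bt}(\lambda)$ with $\bt\in\calF$. Let $I_k$ be the interior of slot $k$ with the times of the swaps removed, and let $\ell_j(s)$ be the layer of piece $j$ at time $s$. Express $y_j(x)$ as a convex combination of strings of $\calW$, and let $\calW_j$ consist of those with a positive coefficient. Then
\begin{equation}\label{eq:support}
\{w_k\mid w\in\calW_j\}=\{\ell_j(s)\mid s\in I_k\}\qquad\text{for all $j$ and $k$.}
\end{equation}

We choose strings $w^j\in\calW_j$ and times $s_{jk}\in I_k$ with $w^j_k=\ell_j(s_{jk})$, such that $s_{jk}=s_{j'k}$ whenever $j$ and $j'$ swap in the interior of slot $k$. To do so, root the tree on the pieces given by Lemma~\ref{lem:tree}, and treat each piece after its parent. When we reach $j$, at most one time $s_{jk}$ is prescribed, namely by the swap with its parent. By~\eqref{eq:support}, some $w^j\in\calW_j$ agrees with it. Again by~\eqref{eq:support}, the remaining times of $j$ can be chosen to agree with $w^j$.

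Fix $k$, and consider the forest on $[q]$ formed by the swaps in the interior of slot $k$. Pieces in one component have the same time $s_{jk}$, so they receive distinct layers. Each component occupies a fixed set of layers throughout the slot, so pieces in different components also receive distinct layers.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:identical}}

\begin{proof}[Proof of Proposition~\ref{prop:intervals}]
Only the order of the endpoints of the intervals matters. We may thus assume that they are even integers strictly between $0$ and some integer $N$.

An \emph{$a$-set} contains exactly $a$ items of each block. Let $G_a$ be the graph whose vertices are the pairs $(S,\theta)$, where $S$ is an $a$-set and $\theta\in\{0,\ldots,N\}$ is a \emph{level}. An edge either changes the level by $1$, or replaces one item of $S$ by another item of the same block. Call $(S,\theta)$ \emph{good} if $S$ can be partitioned into $a$ transversals whose intervals contain $\theta$. No vertex at level $0$ or $N$ is good. If $(S,\theta)$ is good and $\theta$ is odd, then both $(S,\theta-1)$ and $(S,\theta+1)$ are good.

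We prove the following statement for every divisor $a$ of $n$.
\begin{equation}\label{eq:claim}
\text{Every path in $G_a$ from level $0$ to level $N$ contains a good vertex.}
\end{equation}
For $a=n$ this gives the proposition, since the only $n$-set is the set of all items.

Let $a=1$. A path without a good vertex would have an edge from a vertex $(A,\theta)$ with $\theta<\min J(A)$ to a vertex $(A',\theta')$ with $\theta'>\max J(A')$. If $A=A'$, the two levels differ by at least $2$. If $\theta=\theta'$, the two intervals are disjoint. Both cases are impossible.

Now assume~\eqref{eq:claim} for $a$, and let $p$ be a prime such that $pa$ divides $n$. Label a vertex of $G_a$ by $0$ if it is good, by $-1$ if it can be reached from level $0$ without meeting a good vertex, and by $+1$ otherwise. Level $0$ is labeled $-1$, level $N$ is labeled $+1$, and no edge joins opposite signs.

Consider a path $(S_0,\theta_0),\ldots,(S_L,\theta_L)$ in $G_{pa}$ from level $0$ to level $N$. Arrange $S_0$ in an array with $p$ rows, so that the items in each column come from one block. Let $T$ be the number of columns. Whenever the path replaces an item, put the new item in the cell of the old one. This arranges every $S_i$ in such an array. A string $w\in(\Z_p)^T$ picks one cell in each column, and so defines an $a$-set $S_i(w)$.

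Let $P=(\Delta^{p-1})^T$, and give $(w,i)$ the label of $(S_i(w),\theta_i)$. The two ends of an edge of the polytope $P\times[i-1,i]$ correspond to equal or adjacent vertices of $G_a$. So Lemma~\ref{lem:separation} applies to this polytope. Let $Z_i$ be the convex hull of its vertices labeled $0$. The sets $Z_i$ and $Z_{i+1}$ have the same intersection with the common face $P\times\{i\}$. By uniqueness in Lemma~\ref{lem:separation}, applied to this face, the two sign functions also agree there.

We thus have a locally constant sign on the complement of $Z=\bigcup_iZ_i$ in $P\times[0,L]$. Multiply it by $\min\{1,\dist(\cdot,Z)\}$ and extend by zero. This gives a continuous function $\varphi$ on $P\times[0,L]$ with zero set $Z$. It is negative on $P\times\{0\}$ and positive on $P\times\{L\}$.

Apply Lemma~\ref{lem:BU}, with $q=p$, to the map
\[
\Phi_j(x,u)=\varphi\big(y_j(x),Lu\big)\,,\qquad j\in[p]\,.
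\]
Let $(x,u)$ be a zero, and choose $i\in[L]$ with $Lu\in[i-1,i]$. All the points $(y_j(x),Lu)$ lie in $Z_i$. Hence every $y_j(x)$ lies in $\conv\calW$, where $\calW$ is the set of strings $w$ such that $(w,i-1)$ or $(w,i)$ is labeled $0$. By Lemma~\ref{lem:round}, there are strings $w^1,\ldots,w^p\in\calW$ that partition the cells of the array.

We claim that there is a single $i'\in\{i-1,i\}$ such that every $(w^j,i')$ is labeled $0$. If step $i$ of the path changes the level, take the index whose level is even. If it replaces an item, then exactly one string $w^j$ uses the cell concerned. Take an index that suits this string; each other string defines the same vertex of $G_a$ at both indices. This proves the claim.

So $S_{i'}$ is the disjoint union of $p$ sets that are good at level $\theta_{i'}$. The vertex $(S_{i'},\theta_{i'})$ is therefore good, which proves~\eqref{eq:claim} for $pa$.
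\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:identical}]
We may assume that $M$ is nonempty. Let $J(A)$ be the smallest interval containing all the values $v(A\setminus\{e\})$ with $e\in A$. If $A$ and $A'$ are adjacent, both intervals contain $v(A\cap A')$. Proposition~\ref{prop:intervals} gives a partition into transversals whose intervals contain a common $\theta$. Each bundle is then worth at least $\theta$ after one deletion, and at most $\theta$ after another. The allocation is thus EF$[1,1]$, and it remains so when the dummy items are removed.
\end{proof}

\section{Envy-free division using four intervals per piece}\label{sec:four}
In Theorem~\ref{thm:swaps}, the pieces have fewer than three intervals on average. We now bound the number of intervals of every piece. The price is that a piece may visit a layer twice.

\begin{theorem}\label{thm:four}
Consider an $m$-layered cake and $n$ agents with closed preferences. Let $q$ be a prime power with $m\le q\le n$. Then there is a feasible multi-division into $q$ pieces, not necessarily contiguous, that is group-birthday envy-free and in which every piece consists of at most four intervals. It is obtained with at most $2q-2$ swaps.
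\end{theorem}

Four cannot be replaced by two. In the example following Theorem~\ref{thm:swaps}, take $m=q\ge3$. Some piece holds the valuable layer neither first nor last, and so has at least three intervals.

Since the bound does not depend on $m$ or $q$, it has a consequence for indivisible items.

\begin{theorem}\label{thm:distinct}
Let $n$ be a prime power. For any valuations $v_1,\ldots,v_n\colon2^M\to\R$ and any partition of $M$ into categories, there is an even allocation that is EF$[3,3]$.
\end{theorem}

\subsection{The space of schedules with at most $r$ swaps}
Let $\X_r$ be the set of all schedules obtained with at most $r$ swaps. It is a finite cell complex, whose cells are indexed by the sequences of successive values. In this subsection, $q\ge2$ is arbitrary.

\begin{lemma}\label{lem:conn}
The space $\X_r$ is $(r-1)$-connected.
\end{lemma}
\begin{proof}
View the layers as the integers $0,\ldots,q-1$, and define the \emph{height} of a transposition by $\hgt(a\ b)=\max\{a,b\}$. A word is \emph{increasing} if its heights increase strictly. Fix a linear order on the transpositions that refines height. Order the words first by length, and then lexicographically.

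Suppose that $s$ and $t$ are consecutive letters with $\hgt s\ge\hgt t$. If $s=t$, they cancel. If $\hgt s>\hgt t$, write $st=t(tst)$. If $s\ne t$ and the heights are equal, write $st=(sts)s$. In the last two cases, the first letter gets lower. In all cases we obtain an earlier word with the same product. Hence the earliest word of any permutation is increasing. There are $\prod_{b=1}^{q-1}(b+1)=q!$ increasing words. So each permutation has exactly one increasing word, and it is the earliest word with that product.

We add the sets $\sigma_{g,\bt}(\Delta^k)$ one at a time, in the order of the words $\bt$. For a word of length $k\ge1$, put
\[
D=\{0,k\}\cup\{\,i\mid 0<i<k,\ \hgt t_i\ge\hgt t_{i+1}\,\}\,,
\]
and let $x=\sigma_{g,\bt}(\lambda)$. If $\lambda_i=0$ for some $i\in D$, then $x$ belongs to an earlier set, because we can drop an end letter or rewrite $t_it_{i+1}$.

Suppose instead that $\lambda_i>0$ for all $i\in D$. Then $x$ starts at $g$, and $\bt$ is the concatenation of the increasing words of the jumps of $x$. So $x$ determines $g$, $\bt$, and $\lambda$. Any other word that produces $x$ contains disjoint subwords whose products are these jumps, and so comes later. Hence $x$ is new, and $\sigma_{g,\bt}$ is injective on the set of such $\lambda$.

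Each step therefore attaches a $k$-simplex along a nonempty union of its facets. If this union is the whole boundary, the step attaches a $k$-cell. Otherwise, the union is a deformation retract of the simplex, and the step is a homotopy equivalence. It follows that $\pi_i(\X_r)\to\pi_i(\X_{r'})$ is injective for $i\le r-1$ and $r'\ge r$.

Finally, the inclusion $\X_r\subseteq\X_{r+q-1}$ is null-homotopic. Indeed, we can overwrite a schedule on $[0,u]$ with a fixed arrangement, at the cost of at most $q-1$ more swaps, and let $u$ go from $0$ to $1$.
\end{proof}

We use Volovikov's theorem~\cite{Volovikov} in the following form. Let $G=(\Z_p)^k$ act without fixed points on an $(r-1)$-connected finite cell complex and on an $(r-1)$-dimensional sphere. Then there is no $G$-equivariant continuous map from the complex to the sphere. Together with Lemma~\ref{lem:conn}, this gives the next lemma.

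\begin{lemma}\label{lem:vol}
Let $G\cong(\Z_p)^k$ be a nontrivial subgroup of $\Sym_q$, with $p$ prime. Let $U$ be a real representation of $G$ of dimension $r\ge1$ with no nonzero fixed vector. Then every $G$-equivariant continuous map $\X_r\to U$ has a zero.
\end{lemma}

When $q=p^k$, we let $G$ act simply transitively on $[q]$. The representation $W=\R^q/\R\one$ then has dimension $q-1$ and no nonzero fixed vector.

\subsection{Proofs of Theorems~\ref{thm:four} and~\ref{thm:distinct}}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Let $B_j\subseteq\X_{2q-2}$ consist of the schedules in which piece $j$ changes layer at most three times. This set is closed, since the step functions $[0,1]\to\Z_q$ with at most four steps form a compact set. A swap moves two pieces, so a schedule in $\X_{2q-2}$ has at most $4q-4$ changes in total. Hence the sets $B_1,\ldots,B_q$ cover $\X_{2q-2}$.

By Lemma~\ref{lem:gale}, it suffices to show that $\Y=\bigcap_jB_j$ is equalizing. Let $f\colon\Y\to\R^q$ be continuous and equivariant. Extend it equivariantly to $\X_{2q-2}$, using Tietze's theorem and averaging over $\Sym_q$. Let $b_j(x)=\dist(x,B_j)$. Lemma~\ref{lem:vol}, applied with $U=W\oplus W$, gives a schedule $x$ at which $f$ has equal coordinates and $b$ has equal coordinates. One of the $b_j(x)$ is zero, so all of them are zero, and $x\in\Y$.
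\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:distinct}]
Form blocks as in Section~\ref{sec:items}. Build a cake with $n$ layers and one time slot per block, and let each item of a block occupy one layer during that slot. For a piece $\calL$, let $z_e(\calL)$ be the fraction of item $e$ that it contains, and set
\[
\tilde v_i(\calL)=2\int_{1/2}^1v_i\big(\{e\mid z_e(\calL)>\alpha\}\big)\,d\alpha\,.
\]
These valuations are continuous. Theorem~\ref{thm:four}, with $m=q=n$, gives a feasible multi-division with at most four intervals per piece. After relabeling, $\tilde v_i(\calA_i)\ge\tilde v_i(\calA_j)$ for all $i$ and $j$.

The sets $\{e\mid z_e(\calA_j)>1/2\}$ are pairwise disjoint, and each has at most one item per block. Extend them to a partition into transversals $A_1,\ldots,A_n$. Piece $j$ changes layer in at most three slots, so it contains entirely all but at most three items of $A_j$. Hence $\tilde v_i(\calA_j)$ is an average of values $v_i(B)$, over sets $B$ obtained from $A_j$ by deleting at most three items. For all $i$ and $j$, there are thus such sets $B\subseteq A_i$ and $B'\subseteq A_j$ with
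\[
v_i(B)\ge\tilde v_i(\calA_i)\ge\tilde v_i(\calA_j)\ge v_i(B')\,.\qedhere
\]
\end{proof}

\section{Exact multi-division}\label{sec:exact}
The space $\X_r$ also gives a necklace splitting theorem for multi-layered cakes. For additive valuations, it holds for every $q$.

\begin{theorem}\label{thm:exact}
Let $v_1,\ldots,v_d$ be continuous valuations on the pieces of an $m$-layered cake, and let $q\ge m$. Suppose that $q$ is a prime power, or that the valuations are additive. Then there is a feasible multi-division into $q$ pieces, obtained with at most $d(q-1)$ swaps, such that each $v_i$ takes the same value on all pieces.
\end{theorem}

The bound is optimal, as one sees from $d$ uniform measures on disjoint intervals of one layer. The multi-division need not be contiguous.

\begin{proof}
If $q$ is a prime power, apply Lemma~\ref{lem:vol} with $U=W^{\oplus d}$ to the map $x\mapsto(v_i(\calA_j(x)))_{i,j}$.

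For additive valuations, we use induction on $q$. Write $q=pa$ with $p$ prime and $a>1$. Split $[q]$ into $p$ classes of size $a$, and let $\Z_p$ act freely on $[q]$ by permuting the classes cyclically. Record, for each valuation, the total value of each class. Lemma~\ref{lem:vol}, with $U=(\R^p/\R\one)^{\oplus d}$, gives a schedule with at most $d(p-1)$ swaps in which all classes have the same totals.

Now regard the $a$ pieces of one class as the layers of a new cake, on which idle time has value zero. By induction, this cake can be split exactly with at most $d(a-1)$ swaps. Each of these is also a swap of two layers in the original schedule. The total number of swaps is at most $d(p-1)+pd(a-1)=d(q-1)$.
\end{proof}

\section{Concluding remarks}\label{sec:concluding}
We close with one more consequence of the construction and with its limitations.

\paragraph{Pieces of equal size in a single layer.}
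Let $q$ be a prime power, and let the preferences over divisions of the cake $[0,q]$ be closed. Regard $[a,a+1]$ as layer $a$ and apply the proof of Theorem~\ref{thm:swaps}. Since $g_{q-1}(a)=g_0(a+1)$, the owner of the end of one layer also owns the start of the next, unless a swap occurs at time $0$ or $1$. So the only cuts are the $2q-2$ that come from the swaps. We obtain an envy-free division with at most $2q-2$ cuts in which, up to endpoints, every piece contains exactly one point of each residue class modulo $1$. The pieces thus have equal length, as in~\cite{JPZ,KRS}. In addition, if the cake consists of $q$ days, each group covers every time of day exactly once.

\paragraph{Limitations for divisible layers.}
The prime-power assumption in Theorem~\ref{thm:swaps} cannot be dropped for choice functions, already for one layer; see~\cite{AK} and the discussion in~\cite{IM}. We have not determined whether four can be lowered to three in Theorem~\ref{thm:four}. Nor do we know whether a constant number of intervals per piece can be combined with contiguity within layers.

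\paragraph{Limitations for indivisible items.}
Lemma~\ref{lem:round} requires that every fractional piece be a convex combination of acceptable bundles. With distinct valuations, the bundles in such a combination may be acceptable to different agents, and the rounded bundles may then admit no matching to the agents. This is why our proof of Theorem~\ref{thm:identical} needs a common valuation. It remains open here whether Theorem~\ref{thm:distinct} holds with EF$[1,1]$ in place of EF$[3,3]$.

\end{document}
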